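# Kernel Clustering in the Quadratic Regime: Sharp Threshold and Exact Minimax Error for Mixtures of Two Gaussians

Claude

*Autonomous unpublished manuscript*

**Abstract.** An inner-product kernel matrix built from $n\asymp d^2$ points in $\mathbb R^d$ is close to a quadratic kernel matrix. We show that this is the regime in which a mixture of two Gaussians with unknown means and covariances becomes clusterable, and that kernel methods are optimal there. Consider all balanced mixtures for which a classifier that knows the parameters has error at most $\Phi(-\sqrt\rho)$. We prove that one can beat random guessing uniformly over this class if and only if $\lim n/d^2>1/(2\rho^2)$. The threshold is set by mixtures whose components differ by a covariance perturbation spread over many directions. For these mixtures, spectral clustering with a smooth inner-product kernel has a phase transition exactly at the threshold. We also determine their limiting minimax clustering error for every value of $\lim n/d^2$, and attain it to any fixed accuracy in polynomial time. The proofs combine a moment recursion for random tensors, a leave-one-out state evolution for features with dependent coordinates, and an entropy identity that turns the analysis of the algorithm into a matching lower bound.

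## 1 Introduction

A main reason to cluster with a kernel is to separate groups that no hyperplane separates. The basic example is a pair of Gaussians with the same mean and different covariances. Random matrix analyses of kernel clustering have mostly treated the proportional regime $n\asymp d$, where a kernel matrix is close to a linear one (El Karoui, 2010). Apart from a difference in trace, the covariance differences detected in those analyses have diverging Frobenius norm. A classifier that knew the two covariances would then make almost no mistakes.

Pandit, Wang and Zhu (2024) showed that the quadratic part of a kernel becomes visible in the *quadratic regime* $n\asymp d^2$. They computed the limiting spectrum and the regression error for a single population. The same scale is the number of parameters of a Gaussian mixture with unknown covariances. This suggests the following question.

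> *How many samples are needed to cluster two arbitrary Gaussians at a fixed separation, what is the smallest possible error, and does a kernel method attain it?*

We answer this question for mixtures with equal weights. We find the threshold for the class of all such mixtures, and the exact error for the subclass that determines the threshold.

### 1.1 Main contributions

Let $d^2/(2n)\to\alpha$, and let $\Phi(-\sqrt\rho)$ be the error of the classifier that knows the parameters. Informally, a mixture is *diffuse* if no one-dimensional projection distinguishes its components.

- For diffuse mixtures, remove the constant and linear parts of the kernel matrix. The top eigenvector of what remains is correlated with the labels if and only if $\rho^2>\alpha$ (Theorem 1).
- The minimax clustering error over diffuse mixtures converges to $\Phi(-\sqrt{r_*})$, where $r_*$ is the largest solution of
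$$r=\frac{\rho^2q(r)}{\alpha+\rho\,q(r)},\qquad q(r)=\mathbb E\tanh(r+\sqrt r\,\zeta),\quad\zeta\sim\mathcal N(0,1).\tag{1}$$
A refinement of kernel PCA approaches this error in polynomial time (Theorems 2 and 3). The mean and covariance of the mixture are unknown, and the condition number is unrestricted.
- Over all balanced mixtures of two Gaussians, nontrivial clustering is possible if and only if $\rho^2>\alpha$ (Theorem 4).

### 1.2 Related work

**Kernel matrices in polynomial regimes.** We use the quadratic approximation of Pandit, Wang and Zhu (2024), which Kaushik, Romberg and Muthukumar (2025) extended to higher degrees. Rizzi, Wortsman Zurich and Loureiro (2026) give regression asymptotics under power-law anisotropy. For multilinear tensor features, the Marchenko–Pastur law is treated by Yaskov (2023), and the extreme eigenvalues by Kogan, Nandy and Huang (2024). Our Lemma 9 is a version of the latter result for the full quadratic feature map. These works concern a single population.

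**Kernel spectral clustering.** The closest predecessors of Theorem 1 are Couillet and Benaych-Georges (2016) and Kammoun and Couillet (2023). They take $n\asymp d$ and find informative eigenvectors when the squared Frobenius distance between covariances is of order $d$ and $\sqrt d$, respectively. Cranston, Wang, Kemp and Mahoney (2026) use quadratic equivalents to study outliers of conjugate kernels on XOR data. These papers analyze particular spectral methods, whereas our lower bounds apply to every procedure.

**Gaussian mixtures.** For components that differ in their means and have identity covariance, thresholds and exact errors are known (Lesieur et al., 2016; Miolane, 2017; Banks et al., 2018; Lelarge and Miolane, 2019). Equation (1) is the fixed point equation of that model in dimension $d^2/2$. Our contribution is to prove that it governs clustering by covariance. For unknown covariances, Kalai, Moitra and Valiant (2010) proved polynomial learnability, and Ashtiani et al. (2020) showed that density estimation takes $d^2$ samples up to logarithms. Chen and Zhang (2024) find the error exponent as the separation diverges. Davis, Díaz and Wang (2021) treat a common unknown covariance. We know of no earlier sharp threshold or exact error at fixed separation with two unknown covariances.

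**Message passing and quadratic measurements.** Our iteration is modelled on approximate message passing with a spectral start (Montanari and Venkataramanan, 2021). It is written in a cavity form related to those of Chen and Tang (2021) and Bao, Han and Xu (2023). The idea of proving optimality by integrating algorithmic bounds is taken from Deshpande and Montanari (2014) and Deshpande, Abbe and Montanari (2017). Supervised Bayes-optimal learning with $n\asymp d^2$ is studied by Maillard et al. (2024) and Xu et al. (2025).

### 1.3 Technical novelties

| Work | Regime | Data | Conclusion |
|---|---|---|---|
| Lesieur et al.; Miolane | $n\asymp d$ | Different means, known covariance | Exact Bayes error |
| Kammoun and Couillet | $n\asymp d$ | Diverging covariance separation | Kernel outliers |
| Pandit, Wang and Zhu | $n\asymp d^2$ | One population | Spectrum and regression error |
| This paper | $n\asymp d^2$ | Unknown parameters, fixed separation | Sharp threshold and minimax error |

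The feature $xx^\top$ has about $d^2/2$ coordinates but only $d$ degrees of freedom. State evolution theorems for matrices with independent entries therefore do not apply. Moreover, $x^\top\theta x$ is close to Gaussian only when the eigenvalues of $\theta$ are small relative to its Frobenius norm.

We enforce this property by clipping the eigenvalues of each iterate. Asymptotically, clipping can only improve the correlation with the signal, so it suffices to prove state evolution as an inequality. That proof uses only the stability of the iterates under deletion of one sample.

The lower bound needs no comparison with Gaussian features. We reveal the data points one at a time, and then the labels. The algorithm bounds the information gained at each step. These bounds add up to a quantity that is also a lower bound on the total information, so each of them must be tight.

### 1.4 Preliminaries

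**Notation.** We write $|\cdot|$ for Euclidean and Frobenius norms, $\|\cdot\|$ for the operator norm, and $\|\cdot\|_p$ for the $L^p$ norm of a random variable. The space $\mathbb S$ of symmetric $d\times d$ matrices is Euclidean, of dimension $D=d(d+1)/2$. The quadratic feature map is
$$\psi(x)=(xx^\top-I)/\sqrt2\in\mathbb S.$$
For $g\sim\mathcal N(0,I_d)$, the vector $(g,\psi(g))$ is centered with identity covariance. The letter $\zeta$ denotes an independent standard normal variable, and $\Phi$ is its distribution function.

An event holds *with high probability* (w.h.p.) if its probability tends to one. It holds *with overwhelming probability* (w.o.p.) if it fails with probability $O(d^{-K})$ for every $K$. We write $X\prec a$ if $\|\,|X|\,\|_p\le C_{p,\epsilon}d^\epsilon a$ for all $p,\epsilon$, uniformly in any indices. This relation is preserved by products, and by maxima over polynomially many indices.

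**Random matrix theory.** Let $\mu^{\rm MP}_\alpha$ be the Marchenko–Pastur law with ratio $\alpha$ and right edge $\lambda_+=(1+\sqrt\alpha)^2$. The function $B(x)=\alpha\int(x-t)^{-1}d\mu^{\rm MP}_\alpha(t)$ satisfies
$$xB=\alpha+\frac B{1-B}.\tag{2}$$
On $(\lambda_+,\infty)$ it decreases from $B_+=\sqrt\alpha/(1+\sqrt\alpha)$ to $0$.

### 1.5 Organization of the paper

Section 2 states the results and Section 3 lists open problems. Appendix A collects auxiliary lemmas. Appendices B, C, D and E prove Theorems 1, 2, 3 and 4, respectively.

## 2 Main results

Let $(s_i,x_i)$, $i\in[n]$, be i.i.d., with $s_i$ uniform on $\{\pm1\}$ and $x_i\mid s_i\sim\mathcal N(\bar x_{s_i},\Sigma_{s_i})$, where $\Sigma_\pm\succ0$. Only $X=(x_1,\dots,x_n)$ is observed. Write $P$ for the mixture and $\Sigma$ for its covariance, and set
$$b=\tfrac12\Sigma^{-1/2}(\bar x_+-\bar x_-),\qquad\Delta=\tfrac12\Sigma^{-1/2}(\Sigma_+-\Sigma_-)\Sigma^{-1/2},\qquad\delta(P)=\max(|b|,\|\Delta\|).$$
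An affine map puts the components in the *standard form* $\mathcal N(\pm b,\,I-bb^\top\pm\Delta)$.

The error of a labelling $\hat s$, and the minimax error over a class $\mathcal P$, are
$$\mathrm{err}(\hat s)=\min_{\sigma=\pm1}\frac1n\#\{i:\hat s_i\ne\sigma s_i\},\qquad\mathcal R(\mathcal P)=\inf_{\hat s}\sup_{P\in\mathcal P}\mathbb E\,\mathrm{err}(\hat s).$$
The infimum is over all procedures, including randomized ones. Note that $\mathrm{err}\le1/2$ always.

**Assumption 1.** As $d\to\infty$, $d^2/(2n)\to\alpha\in(0,\infty)$.

Fix a sequence $\delta=\delta_d\to0$ with $\delta\sqrt d\to\infty$, and fix $\rho>0$.

**Assumption 2 (Diffuse mixture).** $\delta(P)\le\delta$ and $|\Delta|^2\to2\rho$.

Under Assumption 2, the *oracle error*, meaning the error of the Bayes classifier with known parameters, tends to $\Phi(-\sqrt\rho)$. See Lemma 7.

### 2.1 The phase transition of kernel spectral clustering

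Standardize the data as $z_i=\hat\Sigma^{-1/2}(x_i-\hat x)$, using the sample mean and covariance. Let $Z$ have rows $z_i$, and let $K_{ij}=f(\langle z_i,z_j\rangle/d)$. Let $\Pi$ be the projection onto the orthogonal complement of $\mathbf 1$ and the columns of $Z$.

**Assumption 3.** The function $f$ is $C^5$ near $0$ and continuous at $1$, and $f''(0)\ne0$.

Put $a_f=f(1)-f(0)-f'(0)-f''(0)/2$ and
$$M=\frac{d^2}{nf''(0)}\,\Pi(K-a_fI)\Pi .$$

**Theorem 1 (Spectral transition).** *Under Assumptions 1–3, let $\lambda_1$ be the largest eigenvalue of $M$, with unit eigenvector $\hat u$. Then, in probability,*
$$\Big(\lambda_1,\ \frac{\langle\hat u,s\rangle^2}n\Big)\to\begin{cases}\Big(\dfrac{(1+\rho)(\alpha+\rho)}\rho,\ \dfrac{\rho^2-\alpha}{\rho(1+\rho)}\Big),&\rho^2>\alpha,\\[2mm](\lambda_+,\ 0),&\rho^2\le\alpha.\end{cases}$$

### 2.2 The exact minimax error

Let $\mathcal D(\rho)$ be the class of mixtures with $\delta(P)\le\delta$ and $|\Delta|^2=2\rho$. For $\varepsilon\in[0,1]$ define
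$$q_\varepsilon(r)=\varepsilon+(1-\varepsilon)q(r),\qquad F_{\alpha,\varepsilon}(r)=\frac{\rho^2q_\varepsilon(r)}{\alpha+\rho\,q_\varepsilon(r)}.$$
Let $r_*(\alpha,\varepsilon)$ be the largest fixed point of $F_{\alpha,\varepsilon}$, and write $r_*=r_*(\alpha,0)$. The parameter $\varepsilon$ is a fraction of revealed labels and is used only in the lower bound.

For $\theta\in\mathbb S$, let $\mathsf c(\theta)$ be $\theta$ with its eigenvalues clipped to $[-\sqrt\delta,\sqrt\delta]$, and let
$$\mathsf N(\theta)=\frac{\mathsf c(\theta)}{\max(|\mathsf c(\theta)|,\,1/\log d)}.$$

Suppose $\rho^2>\alpha$. The algorithm has two parameters, a small $\eta>0$ and a number of steps $T$.

1. Use $\lfloor\eta n\rfloor$ points to compute $\hat x$ and $\hat\Sigma$, and label these points arbitrarily. Standardize the other points and put $\psi_j=\psi(z_j)$. In the remaining steps, $n$ and $\alpha$ refer to these other points.
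2. For $A\subseteq[n]$, let $\bar\psi_A$ be the mean of $(\psi_j)_{j\in A}$ and $v(A)$ their first principal component. Draw one standard Gaussian $\omega\in\mathbb S$, and set
$$\theta_0(A)=\mathsf N\big(\langle v(A),\omega\rangle v(A)\big),\qquad r_0=\frac{\rho^2-\alpha}{\alpha+\rho}.$$
3. For $t=0,\dots,T-1$, write $(\theta,r)=(\theta_t,r_t)$ and compute
$$m_j(A)=\tanh\big(\sqrt r\,\langle\psi_j,\theta(A\setminus j)\rangle\big),\tag{3}$$
$$\tilde\theta(A)=\frac1n\sum_{j\in A}m_j(A)(\psi_j-\bar\psi_A)-\frac{\sqrt r}n\sum_{j\in A}\big(1-m_j(A)^2\big)\,\theta(A).\tag{4}$$
Set $\theta_{t+1}(A)=\mathsf N(\tilde\theta(A))$ and $r_{t+1}=F_{\alpha,0}(r_t)$.
4. Output $\hat s_j=\operatorname{sign}\langle\psi_j,\theta_T([n]\setminus j)\rangle$.

Only sets $A$ that omit at most $T+1$ indices are needed. The algorithm therefore uses $n^{T+O(1)}$ arithmetic operations and eigendecompositions.

**Theorem 2 (Achievability).** *Suppose Assumption 1 holds and $\rho^2>\alpha$. For every $\epsilon>0$ there are $\eta$ and $T$ for which the algorithm satisfies*
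$$\limsup_{d\to\infty}\sup_{P\in\mathcal D(\rho)}\mathbb E\,\mathrm{err}(\hat s)\le\Phi(-\sqrt{r_*})+\epsilon .$$

**Theorem 3 (Exact minimax error).** *Under Assumption 1, for every $\rho>0$,*
$$\lim_{d\to\infty}\mathcal R(\mathcal D(\rho))=\Phi(-\sqrt{r_*}).$$
*The limit equals $1/2$ if and only if $\rho^2\le\alpha$. The lower bound holds even if it is known that $\bar x_\pm=0$ and $\Sigma=I$.*

**Remark.** On $\mathcal D(\rho)$ there is thus no gap between statistical and polynomial-time performance, and not knowing $\Sigma$ costs nothing. With all labels revealed, the fixed point is $\rho^2/(\alpha+\rho)$. In this sense, (1) says that $n$ unlabelled points are worth $q(r_*)n$ labelled ones.

### 2.3 The threshold for arbitrary mixtures of two Gaussians

Let $\mathcal A(\rho)$ be the class of all balanced mixtures of two Gaussians with oracle error at most $\Phi(-\sqrt\rho)$. Nothing else is assumed about the means or covariances.

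**Theorem 4 (Sharp threshold).** *Under Assumption 1,*
$$\lim_{d\to\infty}\mathcal R(\mathcal A(\rho))=\tfrac12\quad\text{if }\rho^2\le\alpha,\qquad\limsup_{d\to\infty}\mathcal R(\mathcal A(\rho))<\tfrac12\quad\text{if }\rho^2>\alpha.$$

For example, an oracle error of $5\%$ gives the threshold $n\approx d^2/14.6$. The procedure behind Theorem 4 combines kernel PCA with an exhaustive search over one-dimensional projections. We do not claim that this search is efficient.

## 3 Conclusion

The quadratic regime is where clustering two Gaussians at fixed separation becomes possible in the worst case. On the mixtures that determine the threshold, kernel PCA succeeds as soon as any method can, and a leave-one-out refinement reaches the minimax error.

Several questions remain. The exponent in our running time grows with the accuracy. We expect ordinary message passing to reach the same error faster, but have not proved it. Unequal weights and more components may produce several fixed points, in which case our entropy argument would not close. Finally, it is natural to ask for analogous results at $n\asymp d^k$, for non-Gaussian components that share their first $k-1$ moments.

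## Appendix A. Auxiliary lemmas

An affine change of the data alters the standardized points only by an orthogonal map, and all our procedures are invariant in law under such maps. We therefore take $P$ in standard form. Statements proved along arbitrary sequences of mixtures hold uniformly over the class.

We use three standard facts (Nourdin and Peccati, 2012; Pisier, 1986; Vershynin, 2018).

- **(G1)** A polynomial $F$ of degree $k$ in Gaussian variables satisfies $\|F\|_p\le(p-1)^{k/2}\|F\|_2$ for $p\ge2$.
- **(G2)** A locally Lipschitz function of standard Gaussian variables satisfies $\|F-\mathbb EF\|_p\le C\sqrt p\,\|\,|\nabla F|\,\|_p$ for $p\ge2$.
- **(G3)** For $n\asymp d^2$ samples from any mixture in standard form, $|\hat x|+\|\hat\Sigma-I\|\le Cd^{-1/2}$ w.h.p. For an $n\times d$ standard Gaussian matrix $G$, the singular values of $[\mathbf 1,G]/\sqrt n$ are $1+o(1)$ w.o.p.

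Throughout, $g\sim\mathcal N(0,I_d)$ and $\chi=\psi(g)$.

**Lemma 5.** *For a positive semidefinite operator $Q$ on $\mathbb S$ and $p\ge2$,*
$$\|\langle\chi,Q\chi\rangle\|_p\le4p^2\operatorname{Tr}Q,\qquad\|\langle\chi,Q\chi\rangle-\operatorname{Tr}Q\|_p\le Cp^2\sqrt{d\operatorname{Tr}Q^2}.$$

*Proof.* For the first bound, diagonalize $Q$ and apply (G1) to each term. The gradient of $\langle\chi,Q\chi\rangle$ in $g$ has norm at most $C|Q\chi||g|$. By (G2), Cauchy–Schwarz and the first bound for $Q^2$, the variance is at most $Cd\operatorname{Tr}Q^2$. Now apply (G1) with $k=4$. ∎

Suppose that $z=b_s+\Gamma_sg$, with $|b_\pm|,\|\Gamma_\pm-I\|\le C\delta$. Expanding $zz^\top$ gives
$$\psi(z)=\nu+s\mu+w,\qquad w=\chi+L_s(g,\chi),\tag{5}$$
where $\nu\pm\mu=(\Gamma_\pm\Gamma_\pm^\top+b_\pm b_\pm^\top-I)/\sqrt2$ and
$$L_\pm(g,\chi)=\Gamma_\pm\chi\Gamma_\pm^\top-\chi+(b_\pm g^\top\Gamma_\pm^\top+\Gamma_\pm gb_\pm^\top)/\sqrt2 .$$
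The linear maps $L_\pm$ and the matrices $\mu,\nu$ have operator norm $O(\delta)$.

If $\delta(P)\le\delta$, then by (G3) the standardized points have this form w.h.p., with random $b_\pm,\Gamma_\pm$. With $W=\hat\Sigma^{-1/2}$, we have $\sqrt2\mu=W(\Delta-b\hat x^\top-\hat xb^\top)W$ and $\sqrt2\nu=W^2-I+W\hat x\hat x^\top W$. Hence, in Frobenius norm,
$$\sqrt2\,\mu=\Delta+o_P(1+|\Delta|),\qquad\sqrt2\,\nu=I-\hat\Sigma+o_P(1).\tag{6}$$

**Lemma 6.** *Let the parameters in (5) and $\theta\in\mathbb S$ be deterministic, with $|\theta|\to1$ and $\|\theta\|\to0$. Conditionally on $s$, $\langle\theta,w\rangle$ converges in law to $\zeta$ and has bounded moments of every order. Moreover,*
$$\big|\mathbb E[h(\langle\theta,w\rangle)\,w\mid s]-\mathbb Eh'(\zeta)\,\theta\big|\to0,$$
*uniformly over functions $h$ with $h,h',h''$ bounded by a fixed constant.*

*Proof.* For $a\in\mathbb S$ we have $\|\langle a,w-\chi\rangle\|_2\le C\delta|a|$, so we may replace $w$ by $\chi$. Diagonalizing $\theta$ reduces the convergence in law to Lindeberg's theorem, and (G1) bounds the moments. Gaussian integration by parts gives
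$$\mathbb E[\langle a,\chi\rangle h(\langle\theta,\chi\rangle)]=\mathbb E[h'(\langle\theta,\chi\rangle)\,g^\top a\theta g].$$
The variable $g^\top a\theta g$ has mean $\langle a,\theta\rangle$ and variance at most $2|a|^2\|\theta\|^2$. Take the supremum over $|a|=1$. ∎

**Lemma 7.** *Suppose $\delta(P)\to0$ and $|\Delta|^2\to2\rho\in[0,\infty)$. Let $p_\pm$ be the component densities, $p_0$ the standard Gaussian density, and $\mu=\Delta/\sqrt2$. Then, in $L^2(P)$,*
$$\log(p_\pm/p_0)(x)=\pm\langle\mu,\psi(x)\rangle-\rho/2+o(1).$$
*The oracle error tends to $\Phi(-\sqrt\rho)$.*

*Proof.* Put $E=\pm\Delta-bb^\top$. Up to $O(|b|)$ in $L^2$, the logarithm equals
$$\tfrac12x^\top Ex-\tfrac12x^\top E^2(I+E)^{-1}x-\tfrac12\log\det(I+E).$$
Since $\|E\|\to0$ and $|E|$ is bounded, $x^\top E^2(I+E)^{-1}x=|E|^2+o(1)$ in $L^2$, and $\log\det(I+E)=\operatorname{Tr}E-|E|^2/2+o(1)$. This gives the expansion. By Lemma 6, given $s$, the variable $\frac12\log(p_+/p_-)$ converges in law to $s\rho+\sqrt\rho\,\zeta$. This determines the limiting oracle error. ∎

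Define
$$J(r)=\mathbb E\log\cosh(r+\sqrt r\zeta)-\frac r2,\qquad\mathsf H(r)=\mathbb E\log\big(1+e^{-2(r+\sqrt r\zeta)}\big)=\log2+J(r)-\frac r2 .$$

**Lemma 8.** *(a) The fixed point $r_*(\alpha,\varepsilon)$ is continuous in $(\alpha,\varepsilon,\rho)$. It is positive if and only if $\varepsilon>0$ or $\rho^2>\alpha$. In that case the iterates of $F_{\alpha,\varepsilon}$ converge to it from any positive starting point, and also from $0$ if $\varepsilon>0$.*

*(b) We have*
$$\int_0^{1/\alpha}\big[J(\rho)-J(r_*(1/t,0))\big]dt+\frac1\alpha\int_0^1\big[\mathsf H(r_*(\alpha,\varepsilon))-\mathsf H(\rho)\big]d\varepsilon=\frac12\log\Big(1+\frac\rho\alpha\Big).\tag{7}$$

*Proof.* (a) The change of measure $\mathbb Eh(r+\sqrt r\zeta)=e^{-r/2}\,\mathbb E[e^{\sqrt r\zeta}h(\sqrt r\zeta)]$ gives
$$q(r)=\mathbb E\tanh^2(r+\sqrt r\zeta)=1-e^{-r/2}\,\mathbb E\operatorname{sech}(\sqrt r\zeta).$$
Hence $q'(r)=e^{-r/2}\,\mathbb E\operatorname{sech}^3(\sqrt r\zeta)$, which is positive and strictly decreasing, with $q'(0)=1$. This concavity is also used by Deshpande, Abbe and Montanari (2017).

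It follows that $F_{\alpha,\varepsilon}$ is nondecreasing and concave, and that $F_{\alpha,\varepsilon}(r)/r$ decreases strictly to $0$. The limit of this ratio at $r=0$ is $\infty$ if $\varepsilon>0$ and $\rho^2/\alpha$ if $\varepsilon=0$. This proves (a). At a positive fixed point $F'_{\alpha,\varepsilon}<1$, so $r_*$ is smooth in the parameters there.

(b) Gaussian integration by parts gives $J'=q/2$. Let
$$\mathcal W(t,\varepsilon,r)=t[J(\rho)-J(r)]+t\varepsilon[\mathsf H(r)-\mathsf H(\rho)]-\frac12\log\Big(1-\frac r\rho\Big)-\frac r{2\rho}.$$
Then $2\partial_r\mathcal W=r/(\rho(\rho-r))-tq_\varepsilon(r)$, which vanishes at $r=r_*(1/t,\varepsilon)$. Evaluate $\mathcal W$ at this fixed point along the two segments $(t,\varepsilon):(0,0)\to(1/\alpha,0)\to(1/\alpha,1)$. Its increment is the left side of (7). It starts at $0$. At the endpoint $r=\rho^2/(\alpha+\rho)$, and $\mathcal W$ equals the right side of (7). ∎

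## Appendix B. Proof of Theorem 1

Let $G$ have i.i.d. standard Gaussian rows $g_i$, independent of $s$. Put $\chi_i=\psi(g_i)$, and let $Y$ be the $n\times D$ matrix with rows $\chi_i/\sqrt n$. Define $S=Y^\top Y$ and $S'=S-\chi_1\chi_1^\top/n$. In Frobenius norms, the derivative of the map $G\mapsto Y$ is bounded by
$$C\max_i|g_i|/\sqrt n.\tag{8}$$

### B.1 The matrix without signal

**Lemma 9.** *Fix $x>\lambda_+$ and $K>0$. For large $d$, $\mathbb E\operatorname{Tr}S^p\le nx^{p+1}$ for all integers $p\le K\log d$. Consequently $\|S\|\prec1$, and $\|S\|\le\lambda_++\epsilon$ w.o.p. for every $\epsilon>0$.*

*Proof.* Let $M_j=n^{-1}\mathbb E\operatorname{Tr}S^j$ and $\kappa_j=n^{-1}\langle\chi_1,S'^j\chi_1\rangle\ge0$. By exchangeability, $M_p=n^{-1}\mathbb E\langle\chi_1,S^{p-1}\chi_1\rangle$. Expanding the power gives
$$M_p=\sum_{k\ge1}\ \sum_{j_1+\dots+j_k=p-k}\mathbb E[\kappa_{j_1}\cdots\kappa_{j_k}].\tag{9}$$

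Put $\ell=\log^3d$. For $j\ge1$, the Schatten norm $(\operatorname{Tr}S^j)^{1/(2j)}$ is $1$-Lipschitz in $Y$, and its mean is at least $\mathbb E|\chi_1|/\sqrt n\ge c$. By (G2) and (8), for $j\le K\log d$ its $L^{2j\ell}$ norm is at most $1+d^{-2/5}$ times its mean. By Jensen's inequality,
$$\|n^{-1}\operatorname{Tr}S^j\|_\ell\le(1+d^{-1/3})M_j .$$
Since $\operatorname{Tr}S'^j\le\operatorname{Tr}S^j$, Lemma 5 now gives $\|\kappa_j\|_1\le M_j$, $\|\kappa_j\|_2\le CM_j$ and, when $2j\le K\log d$,
$$\|\kappa_j\|_\ell\le(1+d^{-1/3})M_j+C\ell^2\sqrt{M_{2j}/d}.\tag{10}$$
Interpolating the first two bounds gives $\|\kappa_j\|_{1+1/\log d}\le(1+o(1))M_j$.

We prove by induction on $p$ that
$$\sum_{j<p}M_jx^{-j-1}\le B_+.\tag{11}$$
The case $p=1$ holds because $M_0\to\alpha$ and $\alpha+\sqrt\alpha=\lambda_+B_+$.

Assume (11) for some $p\le K\log d$. Then $M_j\le x^{j+1}$ for $j<p$. Consider a term in the expansion (9) of $M_l$, with $l\le p$, and single out one factor of largest index. Every other index satisfies $2j<p$, so (10) gives $\|\kappa_j\|_\ell\le M_j+d^{-1/4}x^j$. Apply Hölder's inequality with exponent $1+1/\log d$ for the chosen factor and $\ell$ for the others. The term is at most
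$$(1+o(1))\prod_i\big(M_{j_i}+d^{-1/4}x^{j_i}\big).$$
Summing, we obtain, uniformly in $p$,
$$\sum_{l=1}^pM_lx^{-l}\le(1+o(1))\sum_{k\ge1}(B_++o(1))^k=\sqrt\alpha+o(1).$$
Therefore $\sum_{j\le p}M_jx^{-j-1}\le\lambda_+B_+/x+o(1)\le B_+$, which closes the induction. The remaining claims follow from Jensen's and Markov's inequalities, with $K$ large. ∎

Let $\Pi_0$ be the projection onto the orthogonal complement either of $\mathbf 1$, or of $\mathbf 1$ and the columns of $G$. The next two results hold for both choices. Put $S_0=Y^\top\Pi_0Y$.

**Lemma 10.** *For deterministic unit vectors $a\in\mathbb S$, the empirical spectral distribution of $S_0$ and the spectral measure of $S_0$ at $a$ both converge in probability to $\mu_\alpha^{\rm MP}$.*

*Proof.* By Lemma 9 it suffices to consider fixed moments. Let $\bar\chi=n^{-1}\sum_i\chi_i$. By (G2), (8) and Lemma 9, each of $n^{-1}\operatorname{Tr}S^j$, $\langle a,S^ja\rangle$ and $\langle a,S^j\bar\chi\rangle$ deviates from its mean by $\prec d^{-1/2}$.

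Lemma 5 and interlacing then give $\kappa_j-M_j\to0$ in every $L^p$. By (9), each $M_j$ has a limit $\bar M_j$, and the series $\sum_j\bar M_jx^{-j-1}$ solves (2). This is the Marchenko–Pastur law for $S$. It also holds for $S_0$, since $S-S_0$ has rank $O(d)$.

Next, write $S^p\chi_1=\sum_{j=0}^pc_jS'^{p-j}\chi_1$, where $c_0=1$ and $c_j=n^{-1}\langle\chi_1,S^{j-1}\chi_1\rangle$. Each $c_j$ is a polynomial in the $\kappa_i$, so it converges in every $L^p$ to a constant $\bar c_j$. Since $\chi_1$ is centered, isotropic and independent of $S'$,
$$\mathbb E\langle a,S^{p+1}a\rangle=\mathbb E[\langle a,\chi_1\rangle\langle a,S^p\chi_1\rangle]=\sum_j\bar c_j\,\mathbb E\langle a,S'^{p-j}a\rangle+o(1),$$
$$\mathbb E\langle a,S^p\bar\chi\rangle=\mathbb E\langle a,S^p\chi_1\rangle=o(1).$$
The matrix $S'$ is of the same type as $S$. By induction, $\mathbb E\langle a,S^pa\rangle$ converges, uniformly in $a$, to a limit that does not depend on $a$. Averaging over an orthonormal basis identifies this limit as the Marchenko–Pastur moment.

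Finally, changing the sign of any $g_i$ leaves $Y$ unchanged. Hence
$$\mathbb E\Big|\frac1n\sum_ig_i\langle\chi_i,S^ja\rangle\Big|^2=\frac1{n^2}\sum_i\mathbb E\big[|g_i|^2\langle\chi_i,S^ja\rangle^2\big]\le\frac1n\mathbb E\big[\max_i|g_i|^2\,\|S\|^{2j+1}\big]\to0 .$$
Together with $\langle a,S^j\bar\chi\rangle=o_P(1)$ and (G3), this gives $|(I-\Pi_0)YS^ja|=o_P(1)$. By induction, $|S_0^ja-S^ja|=o_P(1)$. ∎

### B.2 The rank-one perturbation

The following computation is of the kind in Benaych-Georges and Nadakuditi (2012).

**Proposition 11.** *Let $u=s/\sqrt n$, let $\mu$ be deterministic with $|\mu|^2\to\rho$, and suppose $\|\tilde Y-\Pi_0Y-u\mu^\top\|=o_P(1)$. Then the conclusion of Theorem 1 holds for $\tilde Y\tilde Y^\top$. If $\rho^2>\alpha$, the top right singular vector $v$ of $\tilde Y$ satisfies*
$$\langle v,\mu\rangle^2\to\frac{\rho^2-\alpha}{\alpha+\rho},\qquad\langle v,a\rangle\to0$$
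*in probability, for every bounded deterministic $a\perp\mu$.*

*Proof.* Put $Y_0=\Pi_0Y$ and fix a large real $x$. By Lemma 10 and polarization, $\langle a,(x-S_0)^{-1}a'\rangle=\langle a,a'\rangle B/\alpha+o_P(1)$ for bounded deterministic $a,a'$. The signs $s_i$ are independent of $G$, so Chebyshev's inequality gives
$$\langle u,(x-Y_0Y_0^\top)^{-1}u\rangle\to B+\frac{1-\alpha}x=\frac1{x(1-B)},\qquad\langle u,Y_0(x-S_0)^{-1}a\rangle\to0 .$$

Apply the Woodbury formula to the symmetric dilation of $Y_0+u\mu^\top$. With $R(x)=\rho B/(\alpha(1-B))$, it gives
$$\langle u,(x-\tilde Y\tilde Y^\top)^{-1}u\rangle\to\frac1{x(1-B)(1-R)},\qquad\langle\mu,(x-\tilde Y^\top\tilde Y)^{-1}\mu\rangle\to\frac{\rho B}{\alpha(1-R)}.\tag{12}$$
For $a\perp\mu$, the corresponding limit remains $|a|^2B/\alpha$. These transforms determine the weak limits of the three spectral measures.

Now $R=1$ means $B=\alpha/(\alpha+\rho)$. This occurs on $(\lambda_+,\infty)$ exactly when $\rho^2>\alpha$. By (2), it then occurs at $\lambda_*=(1+\rho)(\alpha+\rho)/\rho$, where $-R'(\lambda_*)=\rho/(\rho^2-\alpha)$. The residues in (12) are
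$$\frac{\rho^2-\alpha}{\rho(1+\rho)}\qquad\text{and}\qquad\frac{\rho^2-\alpha}{\alpha+\rho}.$$
By interlacing and Lemma 9, w.h.p. at most one eigenvalue exceeds $\lambda_++\epsilon$. That eigenvalue must converge to $\lambda_*$ and carry these masses. The limiting measure at $a\perp\mu$ has no mass there. This proves the case $\rho^2>\alpha$.

Suppose $\rho^2\le\alpha$. Lemma 10 gives $\lambda_1\ge\lambda_+-o_P(1)$. The function $t\mapsto\|Y_0+tu\mu^\top\|$ is convex, so comparison with $t=0$ and with a slightly supercritical $t$ gives $\lambda_1\to\lambda_+$. The first transform in (12) is $O((x-\lambda_+)^{-1/2})$ as $x\downarrow\lambda_+$. Its measure therefore has no atom at $\lambda_+$, and the overlap tends to zero. ∎

### B.3 From the kernel to the features

Let $\Pi_0$ remove both $\mathbf 1$ and the columns of $G$. Since $z_i=b_{s_i}+\Gamma_{s_i}g_i$, we have $\|Z-G\|=O_P(\delta\sqrt n)$. By (G3), $\|\Pi-\Pi_0\|=o_P(1)$. Also $|\Pi_0u-u|=o_P(1)$.

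Let $\Psi$ have rows $\psi(z_i)$. By (5), (6) and Lemma 9, Proposition 11 applies to $\tilde Y=\Pi\Psi/\sqrt n$, with $\mu=\Delta/\sqrt2$. It remains to show that $\|M-\tilde Y\tilde Y^\top\|=o_P(1)$.

Let $T_k(Z)$ have rows $z_i^{\otimes k}/d^{k/2}$, and put $f_k=f^{(k)}(0)/k!$. By Gaussian tail bounds and (G3), w.h.p. $\max_{i\ne j}|\langle z_i,z_j\rangle|\le d^{0.55}$ and $\max_i\big||z_i|^2/d-1\big|=o(1)$. The off-diagonal remainder in the fourth-order Taylor expansion of $f$ has Frobenius norm $O(nd^{-2.25})$. So, in operator norm,
$$K=\sum_{k\le4}f_kT_k(Z)T_k(Z)^\top+\Big(f(1)-\sum_{k\le4}f_k\Big)I+o_P(1).$$

Write $T_k=T_k(G)$. Theorem 1 of Pandit, Wang and Zhu (2024), applied to standard Gaussian data with $n=O(d^2)$ and the kernels $t^3$ and $t^4$, states that in operator norm
$$T_3T_3^\top=I+\frac3{d^2}GG^\top+o_P(1),\qquad T_4T_4^\top=I-\frac3{d^2}\mathbf 1\mathbf 1^\top+\frac6dT_2T_2^\top+o_P(1).$$
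By Lemma 9, $\|T_2\|=O_P(\sqrt d)$ and $\|\Pi_0T_2\|=O_P(1)$. Thus, for $k=3,4$, we have $\|T_k\|=O_P(1)$ and $\Pi_0T_kT_k^\top\Pi_0=\Pi_0+o_P(1)$.

We also have $\|T_0\|=O(d)$ and $\|T_1\|=O_P(\sqrt d)$. Expanding $(b_\pm+\Gamma_\pm g)^{\otimes k}$ on each class gives
$$\|T_k(Z)-T_k\|\le C\delta\sum_{j\le k}d^{-(k-j)/2}\|T_j\|=o_P(1),\qquad k=3,4.$$
Since $\Pi$ annihilates $T_0(Z)$ and $T_1(Z)$,
$$\Pi(K-a_fI)\Pi=f_2\,\Pi T_2(Z)T_2(Z)^\top\Pi+o_P(1)=\frac{f''(0)}{d^2}\Pi\Psi\Psi^\top\Pi+o_P(1).$$
This proves Theorem 1. ∎

## Appendix C. Proof of Theorem 2

### C.1 Setting

Until Section C.4, the features $\psi_j$ are i.i.d. of the form (5), with deterministic parameters satisfying
$$|\mu|^2\to\rho,\qquad|\nu|\le C,\qquad\langle\nu,\mu\rangle\to0.\tag{13}$$
Put $\phi_j=\psi_j-\nu$. The following estimates come from (5), (G1), (G3) and Lemma 9.

- **(E1)** If $\theta$ is independent of sample $j$, then $\langle\psi_j,\theta\rangle$ and $\langle\phi_j,\theta\rangle$ have $L^p$ norm at most $C_p\|\,|\theta|\,\|_p$.
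- **(E2)** $|\phi_j|\prec d$ and $\max_j\big||\phi_j|^2/n-\alpha\big|=o_P(1)$. By (E1), $\langle\phi_j,\phi_k\rangle\prec d$ for $j\ne k$.
- **(E3)** There is $\Lambda\prec1$ such that $|n^{-1}\sum_jc_j\phi_j|\le\Lambda\max_j|c_j|$ for all $c\in\mathbb R^n$.

For use in Appendix D, we allow the labels in a deterministic set $\mathcal L$ to be revealed. Either $\mathcal L=\emptyset$ and $\varepsilon=0$, or $|\mathcal L|/n\to\varepsilon>0$. For $j\in\mathcal L$, we replace (3) by $m_j(A)=s_j$.

A *rule* assigns to each $A\subseteq[n]$ a scalar or vector $V(A)$ that depends only on $\omega$ and the samples in $A$. It is *stable* if
$$V(A)\prec1,\qquad V(A)-V(A\setminus k)\prec1/d,$$
whenever $A$ omits a bounded number of indices. Sums, products and inner products of stable rules are stable. We abbreviate $V=V([n])$, $V^{(j)}=V([n]\setminus j)$ and $V^{(jk)}=V([n]\setminus\{j,k\})$.

A stable rule $\theta(\cdot)$ with values in the unit ball of $\mathbb S$ has *level $r$* if
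$$|\theta|=1\text{ w.h.p.},\qquad\|\theta\|=O_P(\sqrt\delta),\qquad\langle\nu,\theta\rangle=o_P(1),\qquad\langle\mu,\theta\rangle\ge\sqrt r-o_P(1).$$
When $\mathcal L=\emptyset$, the last condition is imposed on $|\langle\mu,\theta\rangle|$ instead.

The map $\mathsf c$ is the projection onto a convex set containing $0$. Thus $|\mathsf c(\theta)|\le|\theta|$, and $\mathsf N$ is $(\log d)$-Lipschitz and preserves stability. The nuclear norm of $\theta-\mathsf c(\theta)$ is at most $|\theta|^2/\sqrt\delta$. Since $\|\mu\|,\|\nu\|=O(\delta)$,
$$|\langle\mu,\theta-\mathsf c(\theta)\rangle|+|\langle\nu,\theta-\mathsf c(\theta)\rangle|\le C\sqrt\delta\,|\theta|^2.\tag{14}$$

### C.2 The spectral start

**Lemma 12.** *If $\rho^2>\alpha$ and $\mathcal L=\emptyset$, the rule $\theta_0$ has level $r_0$.*

*Proof.* Let $\hat S(A)=n^{-1}\sum_{j\in A}(\psi_j-\bar\psi_A)(\psi_j-\bar\psi_A)^\top$. By (5), its eigenvalues are w.o.p. within $O(\delta)$ of the squared singular values of $\Pi_0(Y+u\mu^\top)$. Here only the rows in $A$ are used, and $\Pi_0$ removes $\mathbf 1$. By Lemma 9 and interlacing, $\lambda_2(\hat S(A))\le\lambda_++\epsilon$ w.o.p.

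The norm $\|\Pi_0(Y+u\mu^\top)\|$ deviates from its mean by $\prec d^{-1/2}$. For the dependence on $G$, use (G2) and (8). For the dependence on $s$, use Talagrand's inequality for convex Lipschitz functions of independent signs. Together with Proposition 11, this shows that $\lambda_1(\hat S(A))\ge\lambda_*-\epsilon$ w.o.p.

Let $(\lambda',v')$ be the top eigenpair of $\hat S(A\setminus k)$. The difference $\hat S(A)-\hat S(A\setminus k)$ equals $cyy^\top/n$, with $0\le c\le1$ and $y=\psi_k-\bar\psi_{A\setminus k}$. By (E1)–(E3),
$$|(\hat S(A)-\lambda')v'|\le|y|\,|\langle y,v'\rangle|/n\prec1/d .$$
The gap $\lambda'-\lambda_2(\hat S(A))$ is bounded below w.o.p. Hence the projections onto $v(A)$ and $v'$ differ by $\prec1/d$ in Frobenius norm. Since $\omega$ is an independent Gaussian vector, the rule $\langle v(A),\omega\rangle v(A)$ is stable, and so is $\theta_0$.

By Proposition 11 and (13), $\langle v,\mu\rangle^2\to r_0$ and $\langle v,\nu\rangle\to0$. The coefficient $\langle v,\omega\rangle$ is standard normal, so it and its reciprocal are $O_P(1)$. By (14), clipping preserves the inner products with $\mu$ and $\nu$ up to $o_P(1)$. In particular, the norm after clipping is bounded away from zero in probability. Clipping does not increase the norm, so the four conditions follow. ∎

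### C.3 State evolution

**Proposition 13.** *Suppose that $\theta$ has level $r>0$. Then $\mathsf N(\tilde\theta)$, with $\tilde\theta$ given by (4), has level $F_{\alpha,\varepsilon}(r)$. The same holds for $r=0$ and $\theta=0$ if $\varepsilon>0$.*

*Proof.* **Step 1: Stability.** The vectors $\theta(A\setminus j)$ and $\theta(A\setminus\{j,k\})$ are independent of sample $j$. By (E1),
$$m_j(A)-m_j(A\setminus k)\prec1/d,\qquad k\ne j.$$
By (E2) and (E3), the rules $n^{-1}\sum_{j\in A}m_j(A)\phi_j$ and $\bar\psi_A-\nu$ are stable. So are the averages of $m_j(A)$ and $m_j(A)^2$. Hence $\tilde\theta$ and $\mathsf N(\tilde\theta)$ are stable.

Let $\mathbb E_j$ denote expectation over $(s_j,g_j)$, and put
$$e_j(A)=\mathbb E_j[m_j(A)\phi_j],\qquad\xi_j(A)=m_j(A)\phi_j-e_j(A),\qquad\Xi(A)=\frac1n\sum_{j\in A}\xi_j(A).$$
The covariance of $\phi_j$ has bounded norm, so $|\mathbb E_j[y\phi_j]|\le C(\mathbb E_jy^2)^{1/2}$ for any scalar $y$. Hence $|e_j|\le C$ and $e_j(A)-e_j(A\setminus k)\prec1/d$. The rule $\Xi$ is therefore stable.

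**Step 2: Scalar averages.** Suppose scalars $y_j$ satisfy $\mathbb E_jy_j=0$, $y_j\prec1$ and $y_j-y_j^{(k)}\prec1/d$ for $k\ne j$. Then $\mathbb E[y_jy_k]=\mathbb E[(y_j-y_j^{(k)})y_k]\to0$ uniformly, so $n^{-1}\sum_jy_j\to0$ in $L^2$.

This applies to $m_j-\mathbb E_jm_j$, to $m_j^2-\mathbb E_jm_j^2$, and to $\langle a,\xi_j\rangle$ for bounded deterministic $a$. In particular,
$$\langle\mu,\Xi\rangle=o_P(1),\qquad\langle\nu,\Xi\rangle=o_P(1).\tag{15}$$

**Step 3: The norm of $\Xi$.** Let
$$U=|\Xi|^2-\frac1{n^2}\sum_j|\xi_j|^2=\frac1n\sum_jV_j,\qquad V_j=\frac1n\sum_{k\ne j}\langle\xi_j,\xi_k\rangle .$$
We show that $\mathbb EU^2\to0$. For $j\ne k$,
$$\xi_k-\xi_k^{(j)}=(m_k-m_k^{(j)})\phi_k-(e_k-e_k^{(j)}),$$
and both differences in parentheses are $\prec1/d$. Using (E2), we get
$$\xi_k-\xi_k^{(j)}\prec1,\qquad\langle\xi_j,\xi_k-\xi_k^{(j)}\rangle\prec1,\qquad\langle\xi_j-\xi_j^{(k)},\xi_k-\xi_k^{(j)}\rangle\prec1/d.\tag{16}$$
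The first bound and $|\xi_k|\prec d$ show that $U$ is a stable rule. The second bound and (E1) show that
$$V_j=\langle\xi_j,\Xi^{(j)}\rangle+\frac1n\sum_{k\ne j}\langle\xi_j,\xi_k-\xi_k^{(j)}\rangle\prec1 .$$
Therefore $\mathbb EU^2=n^{-1}\sum_j\mathbb E[V_jU^{(j)}]+o(1)$.

The first term of $V_j$ contributes zero, because $\mathbb E_j\xi_j=0$. For the other terms, (16) and the stability of $U$ give, uniformly in $j\ne k$,
$$\mathbb E\big[\langle\xi_j,\xi_k-\xi_k^{(j)}\rangle U^{(j)}\big]=\mathbb E\big[\langle\xi_j^{(k)},\xi_k-\xi_k^{(j)}\rangle U^{(jk)}\big]+o(1).$$
The expectation on the right is zero. Indeed, $\xi_j^{(k)}$ and $U^{(jk)}$ do not involve sample $k$, while $\mathbb E_k\xi_k=\mathbb E_k\xi_k^{(j)}=0$. Thus $U=o_P(1)$, and (E2) yields
$$|\Xi|^2=\frac\alpha n\sum_jm_j^2+o_P(1).\tag{17}$$

**Step 4: Conditional means.** Let $\gamma=\langle\mu,\theta\rangle$ and $\tau=\tanh(\sqrt r(\gamma+\zeta))$. By stability, $\max_j|\theta^{(j)}-\theta|\prec1/d$. Apply Lemma 6 to $\theta^{(j)}$. Uniformly in $j\notin\mathcal L$, and up to $o_P(1)$,
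$$\mathbb E_jm_j=0,\qquad\mathbb E_jm_j^2=\mathbb E_\zeta\tau^2,\qquad e_j=(\mathbb E_\zeta\tau)\,\mu+\sqrt r\,(1-\mathbb E_\zeta\tau^2)\,\theta .$$
These identities are trivial when $r=0$. For $j\in\mathcal L$, the three quantities equal $0$, $1$ and $\mu$.

Put $p_1=\varepsilon+(1-\varepsilon)\mathbb E_\zeta\tau$ and $p_2=\varepsilon+(1-\varepsilon)\mathbb E_\zeta\tau^2$. By Step 2, the last term of (4) cancels the multiple of $\theta$ in $n^{-1}\sum_je_j$. The centering in (4) contributes $o_P(1)$, because $|\bar\psi_{[n]}-\nu|=O_P(1)$ and the average of the $m_j$ tends to zero. Hence $\tilde\theta=p_1\mu+\Xi+o_P(1)$. By (15) and (17), up to $o_P(1)$,
$$\langle\mu,\tilde\theta\rangle=\rho p_1,\qquad|\tilde\theta|^2=\rho p_1^2+\alpha p_2,\qquad\langle\nu,\tilde\theta\rangle=0.\tag{18}$$

**Step 5: Monotonicity.** Suppose $\gamma\ge\sqrt r-o_P(1)$. When $\mathcal L=\emptyset$, the case of negative $\gamma$ is symmetric. Both $p_1$ and
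$$2p_1-p_2=1-(1-\varepsilon)\,\mathbb E_\zeta(1-\tau)^2$$
are nondecreasing in $\gamma$, and both equal $q_\varepsilon(r)>0$ at $\gamma=\sqrt r$. Since $p_1^2/p_2\ge2p_1-p_2$,
$$\frac{\langle\mu,\tilde\theta\rangle^2}{|\tilde\theta|^2}=\frac{\rho^2\,p_1^2/p_2}{\alpha+\rho\,p_1^2/p_2}+o_P(1)\ge F_{\alpha,\varepsilon}(r)-o_P(1).$$
By (14), clipping preserves the inner products in (18) up to $o_P(1)$. It does not increase the norm. Since $p_1\ge q_\varepsilon(r)-o_P(1)$, the norm after clipping stays bounded below w.h.p. So $\mathsf N(\tilde\theta)$ has level $F_{\alpha,\varepsilon}(r)$. ∎

### C.4 Completion of the proof

Condition on the points used for standardization. By (6), (G3) and Chebyshev's inequality for $\langle\hat\Sigma-I,\Delta\rangle$, condition (13) holds in probability. The remaining sample has ratio $\alpha/(1-\eta)$, which is less than $\rho^2$ for small $\eta$.

By Lemma 12 and Proposition 13, $\theta_T$ has level $r_T$. Let $\sigma$ be the sign of $\langle\mu,\theta_T\rangle$. By stability, it is w.h.p. also the sign of every $\langle\mu,\theta_T^{(j)}\rangle$. Since $\theta_T^{(j)}$ is independent of sample $j$, Lemma 6 gives
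$$\mathbb P(\hat s_j\ne\sigma s_j)\le\Phi(-\sqrt{r_T})+o(1),$$
uniformly in $j$. The expected error on the full sample is at most $\eta+\Phi(-\sqrt{r_T})+o(1)$. By Lemma 8(a), $r_T\to r_*$ as $T\to\infty$ and then $\eta\to0$. ∎

## Appendix D. Proof of Theorem 3

The upper bound is Theorem 2 when $\rho^2>\alpha$. Otherwise it follows from $\mathrm{err}\le1/2$.

For the lower bound, draw $\mu$ uniformly from the sphere of radius $\sqrt\rho$ in $\mathbb S$, conditioned on $\sqrt2\|\mu\|\le\delta$. Before conditioning, $\mu$ is a normalized GOE matrix, so $\|\mu\|=O_P(d^{-1/2})$. The conditioning event thus has probability tending to one.

Let $P_\mu\in\mathcal D(\rho)$ have components $\mathcal N(0,I\pm\sqrt2\mu)$, and let $P_0=\mathcal N(0,I)$. Appendix C applies with $z_i=x_i$ and $\nu=0$, uniformly in $\mu$. We estimate the three terms of the chain rule for mutual information,
$$I(\mu;X,s)=I(\mu;X)+I(\mu;s\mid X).\tag{19}$$

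**Step 1: The total information.** Let $\hat\mu$ be the vector $\tilde\theta$ obtained when all labels are revealed. By (18) with $\varepsilon=1$, the cosine of the angle between $\hat\mu$ and $\mu$ tends to $\sqrt{\rho/(\alpha+\rho)}$. Fix a smaller $c>0$, and let $\mathcal E$ be the event that this cosine is at least $c$.

Under the joint law of $\mu$ and $(X,s)$, the event $\mathcal E$ has probability $1-o(1)$. Under the product of the marginals, its probability is at most $2(1-c^2)^{(D-1)/2}$, by the bound on the measure of a spherical cap. Data processing gives
$$I(\mu;X,s)\ge(1-o(1))\frac D2\log\frac1{1-c^2}-C .$$
Letting $c$ increase to its limit, we obtain
$$\liminf\frac{I(\mu;X,s)}D\ge\frac12\log\Big(1+\frac\rho\alpha\Big).\tag{20}$$

**Step 2: Revealing the points.** For any distribution $\hat P$ computed from $x_1,\dots,x_k$ and independent randomness,
$$I(\mu;x_{k+1}\mid x_1,\dots,x_k)\le\mathbb E\,\mathrm{KL}(P_\mu\|\hat P).$$
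By Lemmas 6 and 7, the choice $\hat P=P_0$ gives the bound $J(\rho)+o(1)$ for every $k$.

Suppose $k/D\to t>1/\rho^2$. Lemma 12 and Proposition 13, applied to the first $k$ points, give a rule $\theta$ whose level $r$ is arbitrarily close to $r_*(1/t,0)$. If $|\theta|=1$ and $\|\theta\|\le\delta^{1/4}$, which holds w.h.p., take
$$d\hat P\propto\cosh\big(\sqrt r\,\langle\theta,\psi(x)\rangle\big)\,dP_0 .$$
Otherwise take $\hat P=P_0$. Diagonalizing $\theta$ shows that the normalizing constant tends to $e^{r/2}$.

The function $\gamma\mapsto\mathbb E\log\cosh(\sqrt r(\gamma+\zeta))$ is even and convex. So Lemma 6 gives $\mathbb E\int\log(d\hat P/dP_0)\,dP_\mu\ge J(r)-o(1)$, and therefore $\mathbb E\,\mathrm{KL}(P_\mu\|\hat P)\le J(\rho)-J(r)+o(1)$.

For $t\le1/\rho^2$ we have $r_*(1/t,0)=0$, and the choice $P_0$ suffices. Summing over $k$ and using the reverse Fatou lemma,
$$\limsup\frac{I(\mu;X)}D\le\int_0^{1/\alpha}\big[J(\rho)-J(r_*(1/t,0))\big]dt.\tag{21}$$

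**Step 3: Revealing the labels.** Let $H_k$ be the conditional entropy of $s_{k+1}$ given $X,s_1,\dots,s_k$. It is nonincreasing in $k$ by exchangeability. By Lemma 7,
$$I(\mu;s\mid X)=\sum_{k<n}H_k-n\,\mathsf H(\rho)+o(n).\tag{22}$$

Fix $\varepsilon\in(0,1)$, and put $k=\lfloor\varepsilon n\rfloor$ and $\mathcal L=[k]$. Iterating Proposition 13 from $r=0$ gives a rule $\theta$ whose level $r$ is arbitrarily close to $r_*(\alpha,\varepsilon)$. Predict $s_{k+1}$ by
$$\hat p(\pm1)=\Big(1+\exp\big(\mp2\sqrt r\,\langle\psi_{k+1},\theta^{(k+1)}\rangle\big)\Big)^{-1}.$$
Let $\gamma=\langle\mu,\theta^{(k+1)}\rangle$ and $\ell_r(\gamma)=\mathbb E_\zeta\log(1+e^{-2\sqrt r(\gamma+\zeta)})$. The function $\ell_r$ is strictly decreasing, and $\ell_r(\sqrt r)=\mathsf H(r)$.

Let $p$ be the posterior law of $s_{k+1}$ given $X,s_1,\dots,s_k$. Computing the expected logarithmic loss of $\hat p$ by Lemma 6 gives
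$$H_k+\mathbb E\,\mathrm{KL}(p\|\hat p)=\mathbb E\,\ell_r(\gamma)+o(1)\le\mathsf H(r)+o(1).\tag{23}$$
Uniform integrability here comes from (E1). In particular, $\limsup H_{\lfloor\varepsilon n\rfloor}\le\mathsf H(r_*(\alpha,\varepsilon))$.

**Step 4: The bounds are tight.** Combining (19)–(22) with the identity (7) gives
$$\liminf\int_0^1H_{\lfloor\varepsilon n\rfloor}\,d\varepsilon\ge\int_0^1\mathsf H(r_*(\alpha,\varepsilon))\,d\varepsilon .$$
By the pointwise upper bound from Step 3 and the reverse Fatou lemma, the same inequality holds on every subinterval. The monotonicity of $H_k$ and the continuity of $r_*$ then give
$$H_{\lfloor\varepsilon n\rfloor}\to\mathsf H(r_*(\alpha,\varepsilon)),\qquad0<\varepsilon<1 .$$

Return to (23). Let $d\to\infty$, and then let $r\to r_*(\alpha,\varepsilon)$. We find that $\mathbb E\,\mathrm{KL}(p\|\hat p)\to0$ and $\mathbb E[\ell_r(\sqrt r)-\ell_r(\gamma)]\to0$. Since $\sqrt r-o_P(1)\le\gamma\le\sqrt\rho$, the second limit forces $\gamma\to\sqrt{r_*(\alpha,\varepsilon)}$ in probability.

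The classifier that maximizes $\hat p$ has error $\mathbb E\,\Phi(-\gamma)+o(1)$. This exceeds the Bayes error by at most $2\,\mathbb E|p(1)-\hat p(1)|$, which tends to zero by Pinsker's inequality. Thus every estimator $\check s$ of $s_{k+1}$ from $X,s_1,\dots,s_k$ satisfies
$$\mathbb P(\check s\ne s_{k+1})\ge\Phi\big(-\sqrt{r_*(\alpha,\varepsilon)}\big)-o(1).\tag{24}$$

**Step 5: Removing the labels.** Let $\hat s$ be any clustering procedure. Applying it after a random permutation of the data leaves its expected error unchanged and makes the products $\hat s_is_i$ exchangeable. Their averages over $i\le k$ and over $i>k$ then both differ from the overall average by $o_P(1)$.

Let $\sigma$ be the sign of $\sum_{i\le k}\hat s_is_i$. The estimator $\check s=\sigma\hat s_{k+1}$ then has error $\mathbb E\,\mathrm{err}(\hat s)+o(1)$. Apply (24), let $\varepsilon\downarrow0$, and use Lemma 8(a). ∎

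## Appendix E. Proof of Theorem 4

**The case $\rho^2\le\alpha$.** For $\rho'>\rho$, Lemma 7 gives $\mathcal D(\rho')\subseteq\mathcal A(\rho)$ for large $d$. Apply Theorem 3 to $\rho'$ and let $\rho'\downarrow\rho$. The fixed point tends to $0$ by Lemma 8(a), so the minimax error tends to $1/2$.

**The case $\rho^2>\alpha$.** Given scores $y_i$, we draw labels $\hat s_i=\pm1$ independently with means $[y_i/C_1]$. Here $[\cdot]$ clips to $[-1,1]$, and $C_1$ is a large constant. Note that
$$\big|y-C_1[y/C_1]\big|\le y^2/C_1.\tag{25}$$

*Small $\delta(P)$.* Let $\hat u$ be the eigenvector of Theorem 1 for $f(t)=t^2$, and let $c_0^2=(\rho^2-\alpha)/(2\rho(1+\rho))$. We claim that there is $\delta_0>0$ such that, for large $d$,
$$\mathbb P\big(|\langle\hat u,s\rangle|\ge c_0\sqrt n\big)\ge\tfrac12\qquad\text{for all }P\in\mathcal A(\rho)\text{ with }\delta(P)\le\delta_0 .$$

If not, there is a sequence of counterexamples with $\delta(P)\to0$ and $|\Delta|^2/2\to\rho'\in[0,\infty]$. Lemma 7 forces $\rho'\ge\rho$. If $\rho'<\infty$, this contradicts Theorem 1, whose limiting overlap increases with $\rho'$. If $\rho'=\infty$, then (5) and (6) give $\Pi\Psi/\sqrt n=\Pi u\mu^\top+O_P(1)$ with $|\mu|\to\infty$. The overlap then tends to one, which is again a contradiction.

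On the event in the claim, (25) shows that the scores $y_i=\sqrt n\,\hat u_i$ give a conditional expected error of at most $1/2-c$.

*One-dimensional projections.* For a unit vector $v$, the projection $t=\langle v,x\rangle$ has law
$$\tfrac12\mathcal N(\beta_1,1-\beta_1^2+\beta_2)+\tfrac12\mathcal N(-\beta_1,1-\beta_1^2-\beta_2),$$
where $\beta_1=\mathbb E[st]=\langle v,b\rangle$ and $\beta_2=\mathbb E[st^2]=v^\top\Delta v$. Thus $\sup_v\max_k|\beta_k|=\delta(P)$.

The third moment of this law is $3\beta_1\beta_2$, and its fourth moment is $3+3\beta_2^2-2\beta_1^4$. These determine $|\beta_1|$ and $|\beta_2|$. The parameter set $\{|\beta_2|\le1-\beta_1^2\}$ is compact, and the law depends continuously on the parameters. Hence $(|\beta_1|,|\beta_2|)$ is a uniformly continuous function of the law in the Lévy metric.

Half-spaces have VC dimension $d+1=o(n)$. So the empirical distribution functions of $(s_i,\langle v,x_i\rangle)$ converge uniformly in $v$ and $P$. By (G3), empirical standardization changes the projections only by a uniformly vanishing change of location and scale. Minimum-distance fitting of the standardized projections therefore estimates $|\beta_1|$ and $|\beta_2|$ consistently, uniformly in the direction.

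*The procedure.* If some direction has an estimated $|\beta_k|\ge\delta_0/2$, use the scores $y_i=t_i^k$, where $t_i$ are the standardized projections in that direction. Otherwise use $y_i=\sqrt n\,\hat u_i$.

W.h.p., the first option is taken only when the true $|\beta_k|\ge\delta_0/4$. Since $\mathbb Et^4\le6$, (25) then gives $|\mathbb E\,s[t^k/C_1]|\ge c$. The function $t\mapsto[t^k/C_1]$ is Lipschitz and constant outside a bounded interval on each side, so the empirical correlation converges uniformly as well. The conditional expected error is thus at most $1/2-c'$.

If $\delta(P)>\delta_0$, the first option is taken w.h.p. If $\delta(P)\le\delta_0$, then with probability at least $1/2-o(1)$ the option taken gives a conditional expected error of at most $1/2-c'$. Since $\mathrm{err}\le1/2$ always, the expected error is bounded away from $1/2$, uniformly over $\mathcal A(\rho)$. ∎
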